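# Metric entropy and noise stability of total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the isotropic Rudin–Osher–Fatemi (ROF) model in the plane with fidelity parameter $\lambda\ge1$. The images are supported in the unit square. Each is the sum of a function whose supremum norm and total variation are at most $1$ and an arbitrary texture of amplitude $a\le\lambda^{-1/2}$. We prove that, up to logarithmic factors, their ROF solutions have $L^2$ entropy at most $\lambda^{1/2}\eta^{-1}+(a\lambda)^{1/2}\eta^{-3/2}$ at accuracy $\eta\le\lambda^{-1/2}$. For $a=0$ this is the exponent of cartoons with $C^2$ edges, although the data have entropy at least of order $\eta^{-2}$. We deduce that Gaussian pixel noise of white noise level $\varepsilon$ changes the solution by at most $\lambda^{1/3}\varepsilon^{4/3}+(a\lambda)^{2/7}\varepsilon^{8/7}$ in mean square, up to logarithms, provided that $\lambda$ is below $1/\varepsilon$ by a logarithmic factor. Both bounds are sharp up to logarithms when $\lambda$ exceeds an absolute constant and, for the second, the pixels are fine enough. The anisotropic model admits neither improvement. For $a=0$ the upper bounds extend to the Bregman iterates, with a factor polynomial in the number of steps in the noise bound.

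*Keywords:* Total variation; Image denoising; Metric entropy; White noise; Bregman method

## 1. Introduction

The model of Rudin, Osher, and Fatemi [20] is commonly said to extract a cartoon from an image and to reject the noise. Jia, Zhao, and Zhao [14] proved the convergence of a Bregman method for this model. They also proposed a two-step algorithm whose premise is that an oversmoothed ROF solution carries little noise. In this paper we determine how little, and we give a precise sense in which the solution is a cartoon. No assumption is made on the edges of the image.

We regard an image as a function in $L^2(\mathbb R^2)$ that vanishes outside $Q:=[0,1]^2$. Let $J(u):=|Du|(\mathbb R^2)$ be the isotropic total variation. For $\lambda>0$, the ROF solution with data $f$ is

$$S_\lambda f:=\arg\min_u\Big[J(u)+\frac\lambda2\|u-f\|_2^2\Big].\tag{1.1}$$

The anisotropic solution $S^{\rm an}_\lambda f$ is obtained by replacing $J(u)$ with $|D_1u|(\mathbb R^2)+|D_2u|(\mathbb R^2)$. Our classes of images are

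$$\mathcal B:=\{f:\ \|f\|_\infty\le1,\ J(f)\le1\},\qquad \mathcal B_a:=\{f_1+f_2:\ f_1\in\mathcal B,\ \|f_2\|_\infty\le a\}.$$

The texture $f_2$ may have infinite variation.

The *entropy* $H(\mathcal A,\eta)$ of a set $\mathcal A\subset L^2$ is the logarithm of the least number of balls of radius $\eta$ that cover $\mathcal A$. The letters $C$ and $c$ denote positive absolute constants, and $X\asymp Y$ means $cY\le X\le CY$.

Divide $Q$ into $N\times N$ pixels, where $N\ge2$. The noise $\zeta$ is constant on each pixel, with independent $N(0,\sigma^2)$ values, and vanishes outside $Q$. Its *level* is $\varepsilon:=\sigma/N$. If $P$ denotes averaging over pixels, then $\langle\zeta,v\rangle$ has variance $\varepsilon^2\|Pv\|_2^2$. Thus $\zeta$ is white noise of level $\varepsilon$ averaged over pixels.

Suppose $\lambda\ge1$ and $0\le a\le\lambda^{-1/2}$. After some preparation in Section 2, we will prove in Section 3 that

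$$H(S_\lambda\mathcal B_a,\eta)\le C\Big(\frac{\lambda^{1/2}}{\eta}+\frac{(a\lambda)^{1/2}}{\eta^{3/2}}\Big)\log^4\frac2\eta,\qquad 0<\eta\le\lambda^{-1/2}.\tag{1.2}$$

The entropy of $\mathcal B$ itself is at least of order $\eta^{-2}$. The order $\eta^{-1}$ is that of the usual cartoon classes with $C^2$ edges [10,15]. Hence the ROF model halves the entropy exponent of $\mathcal B$, even though its solutions may have infinitely many edges.

In Section 4 we will deduce that, if $\lambda\varepsilon(\log N)^{3/2}\le c$, then

$$\sup_{f\in\mathcal B_a}\mathbb E\|S_\lambda(f+\zeta)-S_\lambda f\|_2^2\le C\big(\lambda^{1/3}\varepsilon^{4/3}+(a\lambda)^{2/7}\varepsilon^{8/7}\big)\log^4\frac N\varepsilon.\tag{1.3}$$

The normalizations can be removed by the identity

$$S_\lambda(Mf)=M\,S_{M\lambda}f,\qquad M>0.\tag{1.4}$$

Taking $M$ large, we find that for fixed $\lambda$ the exponent $4/3$ applies to every bounded image of bounded variation, and the exponent $8/7$ to every bounded image.

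Section 5 shows that (1.2) and (1.3) are sharp in $\lambda$, $a$, $\eta$, and $\varepsilon$, apart from the logarithms, when $\lambda\ge\lambda_0$, $\eta\le c\lambda^{-1/2}$, and $N\ge\varepsilon^{-2}$. It also shows that for the anisotropic model the orders $\eta^{-2}$ and $\varepsilon$ cannot be improved, even for fixed $\lambda\ge\lambda_0$ and $a=0$. Section 6 treats the Bregman iteration and two-step algorithms.

The general stability theory of (1.1) rests on the norm dual to $J$; see Meyer [17] and Haddad [12]. For the left side of (1.3) it gives the order $\varepsilon$, up to logarithms. This is also the order of the risk bound of Hütter and Rigollet [13], and of the minimax risk for estimating $f\in\mathcal B$ itself [8,21]. For $a=0$, (1.3) gains the factor $(\lambda\varepsilon)^{1/3}$, up to logarithms. We know of no earlier bound below order $\varepsilon$ that holds on all of $\mathcal B$.

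More precise results have been obtained in special situations. Chatterjee and Goswami [7] and Zhang [24] proved faster rates for the anisotropic model and images that are constant on axis-parallel rectangles. Chambolle, Duval, Peyré, and Poon [6] studied level lines under noise that is small in $L^2$, which $\zeta$ need not be. The exponent $4/3$ is familiar as the minimax exponent for cartoons [4,15]. It also governs a single interface in a random field, as in the work of Ding and Wirth [9] and of Otto, Palmieri, and Wagner [19]. The difficulty here is to control all the level lines of an arbitrary solution at once.

## 2. Level lines and ordered graphs

In this section we recall some properties of the ROF model and prove a counting lemma for ordered families of curves.

The following facts are standard; see [1,5,6].

**(P1)** Both $S_\lambda$ and $\mathrm{Id}-S_\lambda$ are nonexpansive in $L^2$. The map $S_\lambda$ is also nonexpansive in the supremum norm and commutes with translations, so it preserves Lipschitz continuity. If $f$ vanishes outside a square, then so does $S_\lambda f$.

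**(P2)** We have $u=S_\lambda f$ if and only if $\lambda(f-u)\in\partial J(u)$. Moreover, $q\in\partial J(u)$ if and only if $\langle q,v\rangle\le J(v)$ for all $v\in L^2$, with equality for $v=u$. In this case equality also holds for $v=(u-s)_+$, $s\ge0$.

**(P3)** If $q\in\partial J(u)$ and $s>0$, then the set $\{\pm u\ge s\}$ minimizes $\operatorname{Per}(E)\mp\int_Eq$ among all sets of finite measure [6, Proposition 3].

Suppose that $u$ has compact support and that $q\in\partial J(u)$ is bounded and Lipschitz. By (P3) and the regularity theorem for almost minimizers of the perimeter [16, Part III], these level sets agree almost everywhere with open sets bounded by finitely many disjoint simple closed $C^1$ curves. The first variation shows that the curves are $C^2$, with curvature given by $q$.

More precisely, let $F$ be $\{u\ge s\}$ or the complement of $\{u\le-s\}$. If a piece of $\partial F$ is a graph $x_2=\varphi(x_1)$ in some orthonormal coordinates, then

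$$\varphi''=\pm\,q(x_1,\varphi)\,\big(1+\varphi'^2\big)^{3/2},\tag{2.1}$$

with the plus sign if $F$ lies above the graph and the minus sign if it lies below.

If $q$ has bounded variation, (2.1) suggests that neighboring level lines have nearly the same second derivative. The next lemma exploits this. It describes each graph relative to one on a coarser dyadic level, as is done for functions of mixed smoothness in the theory of sparse grids [3].

Let $I:=[-1,1]$. By a theorem of Birman and Solomjak [2], the unit ball of $W^{2,1}(I)$ has entropy at most $Ch^{-1/2}$ at accuracy $h$ in the supremum norm. Subtracting linear interpolants, we see that for $m\ge1$ and $h>0$ the set

$$\{d\in C^2(I):\ 0\le d\le4,\ \|d''\|_1\le m^2h\}\tag{2.2}$$

can be divided into at most $\exp\big(Cm+C\log(2+1/h)\big)$ parts of diameter at most $h$ in that norm.

**Lemma 1.** *Let $n\ge1$, $W\ge1$, and $\xi>0$. Consider all systems of $C^2$ functions $-2\equiv\varphi_0\le\varphi_1\le\dots\le\varphi_n\le2$ on $I$ such that*

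$$\sum_{i=1}^n\|\varphi_i''-\varphi_{i-1}''\|_1\le W.$$

*To each system associate the function $G(x):=\#\{1\le i\le n:\varphi_i(x_1)<x_2\}$ on $I\times[-2,2]$. The systems can be divided into at most*

$$\exp\big(CnW^{1/2}\xi^{-1}\log(2n+n/\xi)\big)$$

*classes, in such a way that $\|G-\tilde G\|_2^2\le C\xi^2\log(2n)$ for any two systems in one class.*

**Proof.** Call an integer $j\ge0$ *admissible* if $\xi\le2^j\le n$, and set $h_j:=\xi^2/(n2^j)$. If $j$ is admissible and $i\le n$ is an odd multiple of $2^j$, let

$$d_i:=\varphi_i-\varphi_{i-2^j},\qquad m_i:=1+\big\lfloor(\|d_i''\|_1/h_j)^{1/2}\big\rfloor.$$

Then $d_i$ belongs to the set (2.2) with $m=m_i$ and $h=h_j$. We classify a system by the integers $m_i$ and by the parts that contain the functions $d_i$.

For a given $j$ there are at most $n2^{-j}$ such indices, and the intervals $(i-2^j,i]$ are disjoint. Hence the corresponding norms $\|d_i''\|_1$ have sum at most $W$. The total number of indices is at most $2n/\xi$, and the Cauchy–Schwarz inequality gives

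$$\sum_im_i\le\frac{2n}\xi+\sum_j\Big(\frac{n2^{-j}W}{h_j}\Big)^{1/2}\le\frac{CnW^{1/2}}\xi\log(2n).$$

There are at most $2^M$ sequences of positive integers with sum at most $M$. Since $1/h_j\le n^2/\xi^2$, the bound on the number of classes follows.

Now take two systems in one class, and let $j$ be admissible. If $2^j$ divides $i$, then $\varphi_i-\varphi_0$ is a sum of functions $d_l$, one for each nonzero binary digit of $i$. Consequently,

$$\|\varphi_i-\tilde\varphi_i\|_\infty\le h_j+h_{j+1}+\dots=2h_j.$$

Both systems are ordered. Hence, if $|G(x)-\tilde G(x)|\ge2^j$, then $x_2$ lies between $\varphi_i(x_1)$ and $\tilde\varphi_i(x_1)$ for some positive multiple $i$ of $2^j$. It follows that

$$\big|\{|G-\tilde G|\ge2^j\}\big|\le n2^{-j}\cdot4h_j=4^{1-j}\xi^2.$$

At a point that lies in none of these sets, the integer $|G-\tilde G|$ is at most $2\xi$. Therefore

$$\|G-\tilde G\|_2^2\le32\xi^2+\sum_j4^{j+1}4^{1-j}\xi^2\le C\xi^2\log(2n).\qquad\square$$

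## 3. Entropy of the ROF solutions

We now bound the entropy of a class of functions defined by a condition on a subgradient, and then apply the bound to (1.1).

Let $Q_*:=[-1,2]^2$, $T\ge1$, and $0\le A\le T^{1/2}$. Let $\mathcal U(T,A)$ consist of the functions $u$ that vanish outside $Q_*$, satisfy $\|u\|_\infty\le1$ and $J(u)\le1$, and have a subgradient $q=q_1+q_2\in\partial J(u)$ with $q_1,q_2$ Lipschitz and

$$\|q_1\|_\infty\le T,\qquad\|q_1\|_2^2+\|\nabla q_1\|_1\le T,\qquad\|q_2\|_\infty\le A.$$

No bound is imposed on the Lipschitz constants.

**Theorem 1.** *For $0<\eta\le1$,*

$$H\big(\mathcal U(T,A),\eta\big)\le C\Big(T+\frac{T^{1/2}}\eta+\frac{A^{1/2}}{\eta^{3/2}}\Big)\log^4\frac{2T}\eta.$$

**Proof.** Fix $0<\delta\le1$, and put $L:=\log(2T/\delta)$ and $T':=T+A/\delta$. Let $u\in\mathcal U(T,A)$.

*Step 1. Quantization.* By the coarea formula, there is $\theta\in(0,1)$ for which the sets $E_i^\pm:=\{\pm u\ge(i+\theta)\delta\}$, $i\ge0$, have total perimeter at most $1/\delta$. The function

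$$u_\delta:=\delta\sum_i\big(1_{E_i^+}-1_{E_i^-}\big)$$

satisfies $\|u-u_\delta\|_2\le3\delta$. Let $\mathcal F$ be the finite family formed by the nonempty sets $E_i^+$ and the exteriors of the nonempty sets $E_i^-$, counted with multiplicity. We use the open representatives from Section 2. The members of $\mathcal F$ are nested, so their boundaries are tangent wherever they meet.

*Step 2. A partition.* Define the measure

$$\nu:=\big(q_1^2+|\nabla q_1|+A^21_{Q_*}\big)\,dx,$$

whose mass is at most $10T$. For a square $R$ of side $\rho_R$, let $R^*$ be the concentric disc of radius $150\rho_R$. Set $\kappa:=10^{-10}$. Starting from $Q_*$, divide a square into four equal squares whenever $\nu(R^*)>\kappa$ and $\rho_R>\kappa/T$. Let $\mathcal P$ be the resulting partition.

There are at most $CL$ generations, and within one generation the discs $R^*$ have bounded overlap. Thus at most $CT$ squares are divided in each generation, and

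$$\#\mathcal P\le CTL,\qquad\sum_{R\in\mathcal P}1_{R^*}\le CL.\tag{3.1}$$

*Step 3. The level lines near one square.* Fix $R\in\mathcal P$ and write $\rho:=\rho_R$. Translate and dilate so that $R$ has side $1$ and center $0$, and multiply $q$, $q_1$, $q_2$ by $\rho$. This preserves (2.1) and the integrals of $q_1^2$ and $|\nabla q_1|$. Let $B$ be the open unit disc, which contains $R$.

Let $\gamma$ be a periodic arc length parametrization of a component of $\partial F$, where $F\in\mathcal F$, and suppose that $\gamma(0)\in B$. We claim that

$$\int_{-100}^{100}|q(\gamma(s))|\,ds\le\frac1{100}.\tag{3.2}$$

If $\rho\le\kappa/T$, then $|q|\le2\kappa$ and the claim is clear. Otherwise $\nu(R^*)\le\kappa$, and in particular $|q_2|\le\rho A\le\kappa^{1/2}$.

Suppose that (3.2) fails in this case. Choose $s_0<100$ for which the integral over $[-s_0,s_0]$ equals $1/100$. On this interval the tangent turns by at most $1/100$. Hence the arc is a graph over its tangent line at $\gamma(0)$, with $ds\le2\,dx_1$. It lies in the square $R'\subset R^*$ of side $200$ centered at $\gamma(0)$ and aligned with that line. On each vertical segment of $R'$,

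$$\sup|q_1|\le\frac1{200}\int|q_1|\,dx_2+\int|\partial_2q_1|\,dx_2.$$

Integrating in $x_1$, we obtain

$$\frac1{100}\le2\big(\|q_1\|_{L^2(R')}+\|\nabla q_1\|_{L^1(R')}\big)+200\kappa^{1/2}\le204\kappa^{1/2}.$$

This contradiction proves (3.2).

Thus each such arc $\gamma([-100,100])$ is nearly straight. We show next that the arcs are nearly parallel. Fix one of them, if there is any, and take its tangent $e$ at $s=0$ as the horizontal direction. This arc contains a graph over $[-98,98]$ on which $|x_2|\le2$. Suppose that the tangent of a second arc at $s=0$ makes an angle of at least $1/4$ with both $e$ and $-e$. For $|s|\le50$ the second arc stays in $|x_1|\le51$ and joins the half-planes $x_2<-9$ and $x_2>9$. It therefore meets the first arc transversally, contrary to Step 1.

Choose the $x_1$-axis within an angle $1/100$ of $e$, from a fixed finite set of directions. Every arc now has slope less than $1/3$ in absolute value. Hence it contains the graph of a $C^2$ function $\varphi:I\to(-2,2)$ through $\gamma(0)$, and

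$$|\varphi'|\le\frac13,\qquad\int_I|q(x_1,\varphi(x_1))|\,dx_1\le\frac1{100}.\tag{3.3}$$

Let $n_R$ be the number of pairs $(F,\varphi)$ obtained in this way. For a given $F$ the graphs cover $\partial F\cap B$, and distinct graphs are disjoint because $\partial F$ is embedded. In the original scale each graph lies in $R^*$ and has length at least $2\rho_R$. By Step 1 and (3.1),

$$n_R\rho_R\le\frac1\delta,\qquad\sum_{R\in\mathcal P}n_R\rho_R\le\frac{CL}\delta.\tag{3.4}$$

Divide the pairs into two types, according as $F$ lies above or below the graph. The graphs of one type are totally ordered. Indeed, let $(F,\varphi)$ and $(\tilde F,\tilde\varphi)$ be of the first type, with $F\subset\tilde F$. Near any point of contact we have $\varphi\ge\tilde\varphi$. So the set $\{\varphi\ge\tilde\varphi\}$ is both open and closed in $I$, and is therefore empty or all of $I$. The second type is handled in the same way.

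Let $G_R^+$ and $G_R^-$ be the functions associated with the two ordered systems as in Lemma 1. On $B$, the functions $u_\delta/\delta$ and $G_R^+-G_R^-$ have the same distributional gradient. Hence, for some integer $c_R$,

$$u_\delta=\delta\,(c_R+G_R^+-G_R^-)\quad\text{a.e. on }R.\tag{3.5}$$

*Step 4. Variation of the second derivatives.* Let $\varphi\le\tilde\varphi$ be consecutive graphs of one type. Put $d:=\tilde\varphi-\varphi$, and let $Z$ be the region between the graphs. On $[-1/3,1/3]$, the function $(1+p^2)^{3/2}$ and its derivative are bounded by $2$. By (2.1),

$$|d''|\le2|q(x_1,\tilde\varphi)-q(x_1,\varphi)|+2|q(x_1,\varphi)|\,|d'|.$$

Since $d\ge0$, the mean value theorem gives $\|d'\|_\infty\le d(-1)+d(1)+\|d''\|_1$. We integrate the preceding inequality and use (3.3) to absorb the term containing $\|d''\|_1$. This yields

$$\|d''\|_1\le C\Big(\int_Z|\nabla q_1|+\rho A+d(-1)+d(1)\Big).$$

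Now sum over consecutive pairs. The regions $Z$ are disjoint, and the sums of $d(\pm1)$ telescope. The lowest graph has $\|\varphi''\|_1\le1$ by (3.3). Thus both systems satisfy the hypothesis of Lemma 1 with a positive integer

$$W_R\le C\big(1+\nu(R^*)+An_R\rho_R\big).$$

It follows from (3.1) and (3.4) that

$$\sum_{R\in\mathcal P}W_R\le CT'L.\tag{3.6}$$

*Step 5. Counting.* We assign a code to $u$. Its first part records the partition $\mathcal P$ and, for each $R\in\mathcal P$, the chosen direction, the number of graphs of each type, $c_R$, and $W_R$. The partition is described by a quadtree with at most $CTL$ nodes, and all the integers are bounded in absolute value by $CT/\delta$. So there are at most $\exp(CTL^2)$ possibilities for this part.

The second part records the class, in the sense of Lemma 1, of each nonempty system, with

$$\xi_R:=\rho_R^{-1}(W_R/T')^{1/2}.$$

The logarithms in Lemma 1 are at most $CL$. By (3.4), once the first part is given, the logarithm of the number of possible second parts is at most

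$$CL\sum_R\frac{n_RW_R^{1/2}}{\xi_R}=CL\,T'^{1/2}\sum_Rn_R\rho_R\le\frac{CL^2T'^{1/2}}\delta.$$

If $u$ and $\tilde u$ have the same code, then (3.5), Lemma 1, and (3.6) give

$$\|u_\delta-\tilde u_\delta\|_2^2\le CL\delta^2\sum_R\rho_R^2\xi_R^2\le C\delta^2L^2.$$

Consequently,

$$H\big(\mathcal U(T,A),C\delta L\big)\le CL^2\big(T+T'^{1/2}/\delta\big).$$

The choice $\delta=c\eta/\log(2T/\eta)$ completes the proof. $\square$

**Theorem 2.** *Suppose $\lambda\ge1$, $0\le a\le\lambda^{-1/2}$, and $0<\eta\le1$. Then*

$$H(S_\lambda\mathcal B_a,\eta)\le C\Big(\lambda+\frac{\lambda^{1/2}}\eta+\frac{(a\lambda)^{1/2}}{\eta^{3/2}}\Big)\log^4\frac{2\lambda}\eta.$$

*In particular, (1.2) holds.*

**Proof.** Let $f=f_1+f_2\in\mathcal B_a$. Mollification makes $f_1$ and $f_2$ Lipschitz, with supports in $Q_*$. It preserves the bounds on $f_1$, as well as $\|f_2\|_\infty\le a$ and $\|f_2\|_2\le a$. Since $S_\lambda$ is continuous in $L^2$, it suffices to consider such data.

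By (P1), $u:=S_\lambda f$ is Lipschitz, vanishes outside $Q_*$, and satisfies $\|u\|_\infty\le2$. Comparison with $f_1$ in (1.1) gives

$$J(u)+\frac\lambda2\|u-f\|_2^2\le1+\frac{\lambda a^2}2\le\frac32.\tag{3.7}$$

Put $q_1:=\lambda(f_1-u)$ and $q_2:=\lambda f_2$. Then $q_1+q_2\in\partial J(u)=\partial J(u/2)$, and

$$\|q_1\|_\infty\le3\lambda,\qquad\|\nabla q_1\|_1\le3\lambda,\qquad\|q_1\|_2\le3\lambda^{1/2}.$$

Hence $u/2\in\mathcal U(12\lambda,a\lambda)$, and Theorem 1 applies. $\square$

## 4. Stability under white noise

In this section we prove (1.3). Theorem 2 is of no direct use for the data $f+\zeta$, which have very large variation. Instead we show that a function at small Bregman distance from $S_\lambda f$ is close to an ROF solution with controlled data and a larger parameter. This is where the dependence on $\lambda$ in Theorem 2 is needed.

We first record a bound for the dual norm of the noise. Estimates of this kind are well known; compare [8,13].

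**Lemma 2.** *With probability at least $1-N^{-4}$, every image $v$ satisfies*

$$|\langle\zeta,v\rangle|\le C\varepsilon(\log N)^{3/2}J(v).$$

**Proof.** Choose $n$ with $N\le2^n<2N$. For $0\le j\le n$, let $P_j$ denote averaging over the dyadic subsquares of $[0,2^n/N]^2$ of side $\rho_j:=2^{n-j}/N$. Each value of $P_j\zeta$ is a centered Gaussian variable of variance at most $\varepsilon^2/\rho_j^2$, and there are at most $6N^2$ values in all. Hence, with the stated probability, $\|P_j\zeta\|_\infty\le C\varepsilon(\log N)^{1/2}/\rho_j$ for every $j$. Now use the identity

$$\langle\zeta,v\rangle=\langle P_0\zeta,v\rangle+\sum_{j=1}^n\langle P_j\zeta,v-P_{j-1}v\rangle$$

and the Poincaré inequalities $\|v\|_1\le J(v)$ and $\|v-P_{j-1}v\|_1\le C\rho_jJ(v)$. $\square$

**Theorem 3.** *There is $c_0>0$ such that (1.3) holds whenever $\lambda\ge1$, $0\le a\le\lambda^{-1/2}$, and $\lambda\varepsilon(\log N)^{3/2}\le c_0$.*

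**Proof.** Let $f=f_1+f_2\in\mathcal B_a$. Put

$$\tilde u:=S_\lambda f,\qquad\tilde q:=\lambda(f-\tilde u),\qquad u:=S_\lambda(f+\zeta),\qquad q:=\lambda(f+\zeta-u).$$

By (P1) and (3.7), $\tilde u\in2\mathcal B$. The Bregman distance at $\tilde u$ is $D(v):=J(v)-\langle\tilde q,v\rangle\ge0$. Define

$$\Phi(v):=\|v-\tilde u\|_2^2+D(v)/\lambda.$$

This function is convex, and $\Phi(\tilde u)=0$. By (P2) we have $\langle q-\tilde q,u-\tilde u\rangle\ge D(u)$, that is,

$$\Phi(u)\le\langle\zeta,u-\tilde u\rangle.\tag{4.1}$$

*A priori bounds.* Let $\mathcal E$ be the event in Lemma 2. If $c_0$ is small, then on $\mathcal E$ we have $\lambda|\langle\zeta,v\rangle|\le J(v)/8$ for every image $v$. For $v=(u-2)_+$ this gives

$$J(v)=\lambda\langle f-u,v\rangle+\lambda\langle\zeta,v\rangle\le J(v)/8.$$

So $u\le2$, and likewise $u\ge-2$. Comparison with $f_1$ in the problem that defines $u$ gives

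$$J(u)\le\frac32+\lambda\langle\zeta,u-f_1\rangle\le\frac32+\frac{J(u)+1}8.$$

Together with (4.1), this shows that

$$u\in2\mathcal B\quad\text{and}\quad\Phi(u)\le1/\lambda\qquad\text{on }\mathcal E.\tag{4.2}$$

Set $L:=\log(N/\varepsilon)$ and

$$r^2:=C_1\big(\lambda^{1/3}\varepsilon^{4/3}+(a\lambda)^{2/7}\varepsilon^{8/7}\big)L^4,$$

where $C_1$ is a large constant. In particular, $r^2\ge\varepsilon^{4/3}$. We will prove that

$$\mathbb P\big(\mathcal E\cap\{\Phi(u)>r^2\}\big)\le\exp\big(-r^2/(8\varepsilon^2)\big).\tag{4.3}$$

By (4.2) we may assume $r\le\lambda^{-1/2}$. Let $\mathcal A:=\{v\in2\mathcal B:\Phi(v)\le r^2\}$.

*The entropy of $\mathcal A$.* Given $0<\eta\le r$, put $\mu:=\lambda r^2/\eta^2\ge\lambda$. For $v\in\mathcal A$, let

$$w:=\arg\min_{w'}\Big[D(w')+\frac\mu2\|w'-v\|_2^2\Big]=S_\mu(v+\tilde q/\mu).$$

Comparison with $w'=v$ yields $\|w-v\|_2^2\le2D(v)/\mu\le2\eta^2$. Moreover,

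$$v+\frac{\tilde q}\mu=\Big(v+\frac\lambda\mu(f_1-\tilde u)\Big)+\frac\lambda\mu f_2\in5\mathcal B_b,\qquad b:=\frac{a\lambda}{5\mu}\le(5\mu)^{-1/2}.$$

By (1.4), $w\in5S_{5\mu}\mathcal B_b$. We apply Theorem 2 and note that $\mu\le\mu^{1/2}/\eta=\lambda^{1/2}r/\eta^2$. The result is

$$H(\mathcal A,7\eta)\le C\Big(\frac{\lambda^{1/2}r}{\eta^2}+\frac{(a\lambda)^{1/2}}{\eta^{3/2}}\Big)L^4,\qquad\frac rN\le\eta\le r.\tag{4.4}$$

*Localization.* The remaining argument is the usual one for least squares estimators [23]. Let $X:=\sup_{v\in\mathcal A}\langle\zeta,v-\tilde u\rangle$. The set $\mathcal A$ lies within distance $r$ of $\tilde u$, and $\langle\zeta,v-v'\rangle$ has variance at most $\varepsilon^2\|v-v'\|_2^2$. We use Dudley's chaining bound [11, Chapter 2] down to a scale of order $r/N$, and the Cauchy–Schwarz inequality below that scale. Since $\mathbb E\|\zeta\|_2\le\varepsilon N$, we obtain from (4.4)

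$$\begin{aligned}\mathbb EX&\le C\varepsilon\int_{r/N}^rH(\mathcal A,7\eta)^{1/2}\,d\eta+C\varepsilon r\\&\le C\varepsilon L^3\big(\lambda^{1/4}r^{1/2}+(a\lambda)^{1/4}r^{1/4}\big)\le\frac{r^2}2,\end{aligned}$$

provided $C_1$ is large. The Gaussian concentration inequality now gives $\mathbb P(X\ge r^2)\le\exp(-r^2/(8\varepsilon^2))$.

Suppose that $\mathcal E$ occurs and $\Phi(u)>r^2$. By convexity, the function

$$v:=\tilde u+\frac{r^2}{\Phi(u)}(u-\tilde u)$$

belongs to $\mathcal A$. By (4.1), $\langle\zeta,v-\tilde u\rangle\ge r^2$. Thus $X\ge r^2$, and (4.3) follows.

Outside $\mathcal E$ we use $\|u-\tilde u\|_2\le\|\zeta\|_2$ and $\mathbb E\|\zeta\|_2^4\le3(\varepsilon N)^4$. Altogether,

$$\mathbb E\|u-\tilde u\|_2^2\le r^2+\exp(-\varepsilon^{-2/3}/8)+\sqrt3\,\varepsilon^2\le Cr^2.\qquad\square$$

## 5. Lower bounds for the two models

In this section we show that the preceding estimates are sharp, and that they fail for the anisotropic model. In both cases we construct a large cube of images with a common subgradient.

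Suppose that

$$u_\omega=u_0+\sum_{j=1}^M\omega_jb_j,\qquad\omega\in\{0,1\}^M,$$

where the $b_j$ are orthogonal and have norm $\tau$. Suppose also that a single function $q$ is a subgradient at every $u_\omega$. Then $u_\omega$ is the ROF solution with data $f_\omega:=u_\omega+q/\lambda$.

We use two standard facts from [22, Chapter 2]. The Varshamov–Gilbert bound gives

$$H\big(\{u_\omega\},c\tau M^{1/2}\big)\ge cM.\tag{5.1}$$

If $\tau\le\varepsilon$, then the laws of $Pf_\omega+\zeta$ at adjacent vertices have Kullback–Leibler divergence at most $1/2$. By Assouad's lemma, every estimator $\hat u$ based on $Pf_\omega+\zeta$ then satisfies

$$\max_\omega\mathbb E\|\hat u-u_\omega\|_2^2\ge cM\tau^2.\tag{5.2}$$

To pass from $Pf+\zeta$ to $f+\zeta$, we use

$$\|S_\lambda(Pf+\zeta)-S_\lambda(f+\zeta)\|_2^2\le\|f-Pf\|_2^2\le C\|f\|_\infty J(f)/N.\tag{5.3}$$

All these statements apply to $S_\lambda^{\rm an}$ as well.

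**Theorem 4.** *There are $\lambda_0,c>0$ such that the following statements hold for $\lambda\ge\lambda_0$ and $0\le a\le\lambda^{-1/2}$.*

(a) *If $0<\eta\le c\lambda^{-1/2}$, then*
$$H(S_\lambda\mathcal B_a,\eta)\ge c\big(\lambda^{1/2}\eta^{-1}+(a\lambda)^{1/2}\eta^{-3/2}\big).$$

(b) *If $\lambda\varepsilon\le c$ and $N\ge\varepsilon^{-2}$, then*
$$\sup_{f\in\mathcal B_a}\mathbb E\|S_\lambda(f+\zeta)-S_\lambda f\|_2^2\ge c\big(\lambda^{1/3}\varepsilon^{4/3}+(a\lambda)^{2/7}\varepsilon^{8/7}\big).$$
*The same lower bound holds for every estimator of $S_\lambda f$ based on $Pf+\zeta$.*

**Proof.** Fix a smooth function $w$ supported in the interior of $Q$, and numbers $\alpha,b>0$, with two properties. First, $w$ has no critical point in $w^{-1}[\alpha,\alpha+b]$. Second, after a translation of the coordinates, $w=\alpha+x_2$ on $R_0:=[0,b]^2$. A suitable function of the distance to a small smooth convex set with a flat side will do.

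Fix a smooth field $z_0$ supported in $Q$ such that $|z_0|\le1$ everywhere and $z_0=\nabla w/|\nabla w|$ on $w^{-1}[\alpha,\alpha+b]$. Put $q_0:=-\operatorname{div}z_0$. On $R_0$ we have $z_0=(0,1)$ and $q_0=0$.

Let $n$ and $p$ be positive integers, let $\ell:=b/p$, and let $0<h\le\min(\ell,b/(2n))$. Set $\varphi(x_1):=h\sin^4(\pi x_1/\ell)$. For $0\le i<n$, fill the strip $[0,b]\times[2ih,2ih+2h]$ with the graphs of

$$2ih+s\varphi\qquad\text{and}\qquad2ih+(1-s)\varphi+2sh,\qquad0\le s\le1.$$

Apart from the points $(j\ell,2ih)$, each point of a strip lies on exactly one of these curves. Let $z$ be the upward unit normal to that curve, and let $z:=z_0$ outside the strips.

The field $z$ is bounded, and it is locally Lipschitz away from finitely many points. Cutting out small discs shows that these points contribute nothing to its divergence. Thus $q:=-\operatorname{div}z=q_0+\chi$, where $\chi$ is the signed curvature of the graphs in the strips and is zero elsewhere.

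The function $\chi$ vanishes on the boundary of each strip. Its variation along a vertical segment across a strip is at most $Ch/\ell^2$. Its derivative along the graphs is at most $Ch/\ell^3$, and the graphs have bounded slopes. Since $h\le\ell$, it follows that

$$\|\chi\|_\infty\le Ch/\ell^2,\qquad J(\chi)\le Cnh/\ell^2.\tag{5.4}$$

For $0\le i<n$ and $0\le j<p$, define

$$F_i:=\{w>\alpha+2ih\},\qquad\Lambda_{ij}:=\{j\ell<x_1<(j+1)\ell,\ 0<x_2-2ih<\varphi(x_1)\}.$$

If any selection of the sets $\Lambda_{ij}$ is removed from $F_i$, the remaining set $F$ has inner unit normal $z$. Hence $\langle q,1_F\rangle=\operatorname{Per}(F)\le C$. Since $|z|\le1$, (P2) shows that $q$ is a subgradient at each of the functions

$$u_\omega:=\frac\beta n\sum_i\Big(1_{F_i}-\sum_j\omega_{ij}1_{\Lambda_{ij}}\Big).$$

Choose the constant $\beta>0$ so that $u_\omega\in\frac13\mathcal B$, and choose $\lambda_0$ so that $q_0/\lambda\in\frac13\mathcal B$. We have obtained a cube with

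$$M\asymp n/\ell,\qquad\tau^2\asymp h\ell/n^2.$$

We make two choices of its parameters.

*One strip.* Take $n=1$, $\ell\le1/\lambda$, and $h=c\lambda\ell^2$. By (5.4), $\chi/\lambda\in\frac13\mathcal B$, so $f_\omega\in\mathcal B$. Here $M\asymp1/\ell$ and $\tau^2\asymp\lambda\ell^3$.

With $\ell\asymp\eta\lambda^{-1/2}$, (5.1) gives the first term in (a). With $\ell\asymp(\varepsilon^2/\lambda)^{1/3}$, chosen so that $\tau\le\varepsilon$, (5.2) gives the lower bound $c\lambda^{1/3}\varepsilon^{4/3}$. In both cases the hypotheses ensure that $\ell\le1/\lambda$.

*Many strips.* Take $h=b/(2n)\le a$ and $\ell\asymp(h/(a\lambda))^{1/2}$, with a constant large enough that $\|\chi\|_\infty\le a\lambda$. Since $a^2\lambda\le1$ and $\lambda\ge\lambda_0$, we can arrange that $h\le\ell\le b$. Then $f_\omega\in\mathcal B_a$, and

$$M\asymp(a\lambda)^{1/2}h^{-3/2},\qquad\tau^2\asymp(a\lambda)^{-1/2}h^{7/2},\qquad M\tau^2\asymp h^2.$$

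The second term in (a) matters only when $\eta\le ca$. In that case it follows from (5.1) with $h\asymp\eta$. The second term in (b) exceeds the first only when $a^3\ge\lambda^{1/2}\varepsilon^2$. In that case we may take $h^2\asymp(a\lambda)^{2/7}\varepsilon^{8/7}$ with $h\le a$ and $\tau\le\varepsilon$, and apply (5.2).

This proves (a) and the assertion about arbitrary estimators. In both cubes used for (b) we have $n\le C\varepsilon^{-2/3}$, and so $J(f_\omega)\le C\varepsilon^{-2/3}$. The right side of (5.3) is therefore at most $C\varepsilon^{4/3}$. For large $\lambda_0$ this is a small fraction of the lower bound just proved, and the first assertion of (b) follows. $\square$

The next result uses the familiar fact that monotone staircases with the same endpoints have the same anisotropic length. A related obstruction for a diagonal edge in the discrete model is due to Chatterjee and Goswami [7].

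**Theorem 5.** *There are $\lambda_0,c>0$ such that, for $\lambda\ge\lambda_0$, $0<\eta,\varepsilon\le c$, and $N\ge\varepsilon^{-2}$,*

$$H(S_\lambda^{\rm an}\mathcal B,\eta)\ge c\eta^{-2},\qquad\sup_{f\in\mathcal B}\mathbb E\|S_\lambda^{\rm an}(f+\zeta)-S_\lambda^{\rm an}f\|_2^2\ge c\varepsilon.$$

**Proof.** Let $R:=[0.25,0.75]^2$. Choose a smooth field $z=(z_1,z_2)$ supported in $Q$ with $|z_1|,|z_2|\le1$. On $R$ we require $z_i=1$ where $x_i\le0.45$ and $z_i=-1$ where $x_i\ge0.55$.

Divide $[0.25,0.45]^2$ into equal squares indexed by $1\le i,j\le p$, starting at the lower left corner. Remove from $R$ all the squares with $i+j\le p$, and any selection $\omega$ of those with $i+j=p+1$. Call the remaining set $F_\omega$.

On every side of $F_\omega$, the inner normal component of $z$ equals $1$. Hence $q:=-\operatorname{div}z$ is a subgradient of the anisotropic total variation at every $u_\omega:=\frac141_{F_\omega}$. For large $\lambda_0$ we have $f_\omega\in\mathcal B$.

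This cube has $M=p$ and $\tau\asymp1/p$. Apply (5.1) with $p\asymp\eta^{-2}$, and apply (5.2) and (5.3) with $p\asymp1/\varepsilon$. $\square$

The same cube gives the bound $H(\mathcal B,\eta)\ge c\eta^{-2}$ quoted in the introduction.

## 6. The Bregman iteration and two-step algorithms

In this section we apply our results to algorithms that use the ROF model as one of several steps.

We begin with the iterative regularization of Osher et al. [18], which is discussed in [14, §6] as a multi-step ROF model. Set $q^0:=0$. For $k=1,2,\dots$, let

$$u^k:=S_\lambda(f+q^{k-1}/\lambda),\qquad q^k:=q^{k-1}+\lambda(f-u^k).\tag{6.1}$$

Then $q^k\in\partial J(u^k)$. We write $u^k(f)$ to indicate the data.

**Theorem 6.** *Let $\lambda>0$ and $t:=k\lambda\ge1$. For $0<\eta\le t^{-1/2}$,*

$$H\big(\{u^k(f):f\in\mathcal B\},\eta\big)\le C\,\frac{t^{1/2}}\eta\log^4\frac2\eta.$$

*If $t\varepsilon(\log N)^{3/2}\le c_0$, then*

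$$\sup_{f\in\mathcal B}\mathbb E\|u^k(f+\zeta)-u^k(f)\|_2^2\le Ck^4\,t^{1/3}\varepsilon^{4/3}\log^4\frac N\varepsilon.$$

**Proof.** We first derive bounds for the iteration without noise, along the lines of [18]. For $v=(u^j-1)_+$, (P2) gives

$$\lambda\langle f-u^j,v\rangle=\langle q^j-q^{j-1},v\rangle\ge0,$$

which forces $v=0$. By symmetry, $\|u^j\|_\infty\le1$. Next,

$$\tfrac12\|q^j\|_2^2-\tfrac12\|q^{j-1}\|_2^2\le\lambda\langle q^j,f-u^j\rangle\le\lambda\big(1-J(u^j)\big).$$

Summation gives $\frac12\|q^j\|_2^2+\lambda\sum_{i\le j}J(u^i)\le j\lambda$. Since $q^j=\lambda\sum_{i\le j}(f-u^i)$, we conclude that

$$\|q^j\|_2^2\le2j\lambda,\qquad J(q^j)\le2j\lambda,\qquad\|q^j\|_\infty\le2j\lambda.\tag{6.2}$$

Because $q^j/\lambda=(\mathrm{Id}-S_\lambda)(f+q^{j-1}/\lambda)$, (P1) shows that $\|f-u^j\|_2$ is nonincreasing in $j$. Also, $\lambda\|f-u^j\|_2^2\le\langle q^j-q^{j-1},f\rangle$ by (P2). Hence $t\|f-u^k\|_2^2\le\langle q^k,f\rangle\le1$, and

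$$J(u^k)=\langle q^k,u^k\rangle\le1+\|q^k\|_2\|f-u^k\|_2\le3.$$

For mollified data, all the iterates are Lipschitz and $u^k/3\in\mathcal U(4t,0)$. The entropy bound follows from Theorem 1 and the continuity of $f\mapsto u^k(f)$.

For the second assertion, let $g^j:=f+q^{j-1}/\lambda$ be the input of the $j$th step without noise. By (6.2), $g^j\in2k\mathcal B$ for $j\le k$. Put

$$\Delta_j:=\|S_\lambda(g^j+j\zeta)-S_\lambda g^j\|_2.$$

We use (1.4) with $M=2k$, and then Theorem 3 with parameter $2t$ and noise level $j\varepsilon/(2k)$. This gives

$$\mathbb E\Delta_j^2\le Ck^2t^{1/3}\varepsilon^{4/3}\log^4(N/\varepsilon).\tag{6.3}$$

Let $e^j:=u^j(f+\zeta)-u^j(f)$ and $s^j:=e^1+\dots+e^j$, with $s^0:=0$. By (6.1),

$$e^j=S_\lambda(g^j+j\zeta-s^{j-1})-S_\lambda g^j.$$

Since $S_\lambda$ and $\mathrm{Id}-S_\lambda$ are nonexpansive, both $\|e^j\|_2$ and $\|s^j\|_2$ are at most $\|s^{j-1}\|_2+\Delta_j$. Therefore $\|e^k\|_2\le\Delta_1+\dots+\Delta_k$, and (6.3) completes the proof. $\square$

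Now consider a two-step algorithm of the kind proposed in [14], with (1.1) as its first step. From $y=f+\zeta$ it computes

$$g:=S_\lambda y,\qquad\hat f:=g+\mathcal T(y-g),$$

where $\mathcal T$ is nonexpansive in $L^2$. Examples of $\mathcal T$ are soft shrinkage in an orthonormal wavelet packet basis, and ROF denoising of each subimage of such a decomposition.

The residual $y-g$ depends nonlinearly on the noise. However, with the deterministic residual $v:=f-S_\lambda f$, we have

$$\big\|(\hat f-f)-\big(\mathcal T(v+\zeta)-v\big)\big\|_2\le2\|S_\lambda(f+\zeta)-S_\lambda f\|_2.$$

Under the hypotheses of Theorem 3, the mean square of the right side is at most four times the bound in (1.3). Up to this error, the whole algorithm can be analyzed as the single denoiser $\mathcal T$ applied to the fixed image $v$ in white noise. The first step in [14] uses the anisotropic model, and Theorem 5 suggests a reason to prefer the isotropic one there.

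Our theorems concern the exact total variation in two dimensions. They do not cover its finite difference version on the grid of the data. We have not tried to optimize the powers of the logarithms or the factor $k^4$ in Theorem 6.
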